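\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\WV}{\textnormal{WC-VaR}}
\newcommand{\WC}{\textnormal{WC-CVaR}}

\begin{document}
\title{Limits of Risk-Aware Neural Network Verification via a Converse of the S-Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-aware verification of neural networks bounds the worst-case Conditional Value-at-Risk (CVaR) of a loss over all input distributions with a given mean and covariance. For concave losses and for quadratic losses, this requirement is known to be equivalent to a distributionally robust chance constraint. This paper determines exactly how far the equivalence extends. For a continuous loss, it holds for every mean and covariance if and only if the S-procedure is lossless on every ellipsoid, and we list all such losses. On each connected component of the set where the loss is below its supremum, the loss is concave, or is a concave increasing function of one quadratic, or belongs to one exceptional family associated with a double cone. No smoothness is assumed. This is a converse both to the theorem of Zymler, Kuhn and Rustem and to the S-lemma. In particular, a scalar ReLU network that is not a function of a single linear form has the equivalence only if it is concave. For almost every nonconcave one-hidden-layer network with at least two inputs, no adjustment of the risk level restores it.
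\end{abstract}

\begin{IEEEkeywords}
Distributionally robust optimization, conditional value-at-risk, chance constraints, S-lemma, quadratic constraints, neural network verification.
\end{IEEEkeywords}

\section{INTRODUCTION}

A safety requirement for a system with random inputs can limit how often violations occur, or it can also limit how large they are. The first choice is a chance constraint and is measured by the Value-at-Risk (VaR). The second is measured by the Conditional Value-at-Risk (CVaR) \cite{RU}. When only the mean and covariance of the input are known, both are imposed in the worst case, which gives WC-VaR and WC-CVaR. The latter requirement is the stronger one, and a designer who adopts it needs to know when it rejects systems that the former accepts.

This question arises in the verification method of Kishida \cite{Kis}, which carries the quadratic-constraint (QC) and semidefinite-programming (SDP) analysis of neural networks \cite{Faz19,Faz22} over to WC-CVaR. A lemma in \cite{Kis} shows that the risk-aware input set equals the confidence ellipsoid of \cite{Faz19} when both have the shape of the covariance. The two methods then return the same output ellipsoid. It remains to decide whether the two \emph{requirements} agree on the network output, or whether the two methods only share a relaxation. Earlier exactness results fall into three groups:
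\begin{itemize}
\item[(i)] Equivalences between risk measures. WC-VaR of an affine loss was computed in \cite{EOO}. Zymler, Kuhn and Rustem \cite{ZKR} proved that the WC-CVaR constraint and the worst-case chance constraint are equivalent for every concave loss and every quadratic loss. This is the closest earlier result.
\item[(ii)] The S-lemma \cite{Yak,PT} and its extensions. These include equality constraints \cite{XWS} and non-intersecting quadratic constraints \cite{YAB,AKK}. For a fixed collection of general functions, validity of the S-procedure is related to convexity of an enlarged image set \cite{DH}.
\item[(iii)] Tightness of SDP verification, which has been established for particular shallow networks and specifications \cite{Zha,AKY}.
\end{itemize}
These results give sufficient conditions, or concern quadratic data or one fixed instance. To our knowledge, the class of all losses for which the equivalence holds has not been identified. We identify it (Table~\ref{tab:comparison}).

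\begin{table*}[t]
\centering
\caption{Results on the equivalence of WC-CVaR constraints and worst-case chance constraints.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.2cm}|p{4cm}|p{4cm}|p{5cm}|}
\hline
\textbf{Category} & \textbf{Kishida \cite{Kis}} & \textbf{Zymler et al. \cite{ZKR}} & \textbf{This paper}\\
\hline
\textbf{Loss} & $x^\top\Sigma^{-1}x$ & Concave or quadratic & Any continuous function\\
\hline
\textbf{Moments} & Mean zero, covariance $\Sigma$ & All & All\\
\hline
\textbf{Result} & One case of equality & Sufficient condition & Explicit necessary and sufficient condition\\
\hline
\end{tabular}
\end{table*}

We make three contributions.
\begin{itemize}
\item We classify the continuous losses for which WC-CVaR equals WC-VaR for all means and covariances. They are also exactly the functions that satisfy the S-lemma on every ellipsoid (Theorem~\ref{thm:main}).
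\item We specialize the classification to ReLU networks, to losses that are bounded below, and to ellipsoidal safe sets for closed-loop systems.
\item We show that a typical nonconcave shallow network can be safe on a confidence ellipsoid of arbitrarily high confidence and still violate the WC-CVaR constraint at an arbitrarily lenient risk level (Proposition~\ref{prop:gap} and Corollary~\ref{cor:generic}). No improvement of the QCs in \cite{Kis} can close this gap.
\end{itemize}

The main work is to prove that the list is complete. One step uses the Joachimsthal identity from the theory of billiards. Arnold and Tabachnikov \cite{AT} showed that this identity characterizes conics and ellipsoids among smooth convex curves and hypersurfaces. We need a version for two separate Lipschitz patches without convexity, and prove it by a different argument.

Section~\ref{sec:pre} recalls the risk measures and two known results. Section~\ref{sec:main} states the classification and its consequences. Section~\ref{sec:app} treats reachability and classification problems, and Section~\ref{sec:conc} lists open questions. The proofs are in the Appendix.

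\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $(y)^+=\max\{y,0\}$. A \emph{quadratic} $q$ is a real polynomial of degree at most two, and $q_2$ is its homogeneous part of degree two. A \emph{gauge} is a quadratic $p(x)=(x-c)^\top\Pi(x-c)$ with $\Pi\succ0$. An \emph{ellipsoid} is a set $\{p\le r\}$, where $p$ is a gauge and $r>0$. A \emph{loss} is a continuous function $L:\R^n\to\R$.

\subsection{Worst-Case VaR and CVaR}
Let $\mathcal P=\mathcal P(\mu,\Sigma)$ be the set of distributions on $\R^n$ with mean $\mu$ and covariance $\Sigma$. We always assume $\Sigma\succ0$.

\begin{defi}[WC-VaR and WC-CVaR \cite{EOO,ZKR}]
For a loss $L$ and $\varepsilon\in(0,1)$,
\begin{align*}
\WV_\varepsilon[L]&=\inf\Big\{t:\sup_{\Prob\in\mathcal P}\Prob(L>t)\le\varepsilon\Big\},\\
\WC_\varepsilon[L]&=\inf_{\beta\in\R}\Big\{\beta+\frac1\varepsilon\sup_{\Prob\in\mathcal P}\E_\Prob[(L-\beta)^+]\Big\}.
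\end{align*}
\end{defi}

By Markov's inequality, the confidence ellipsoid
\begin{align*}
\mathcal E_\varepsilon=\{x:(x-\mu)^\top\Sigma^{-1}(x-\mu)\le n/\varepsilon\}
\end{align*}
has probability at least $1-\varepsilon$ under every $\Prob\in\mathcal P$. Hence $\WV_\varepsilon[L]$ is finite and is at most $\max_{\mathcal E_\varepsilon}L$. Markov's inequality for $(L-\beta)^+$ gives
\begin{align}\label{eq:order}
\WV_\varepsilon[L]\le\WC_\varepsilon[L]\le\infty .
\end{align}

We use the following two results.

\begin{prop}[Moment duality \cite{Isii,ZKR}]\label{prop:dual}
For a Borel set $Z\subset\R^n$, the value $\sup_{\Prob\in\mathcal P}\Prob(Z)$ is the infimum of $\E[N]$ over quadratics $N$ with $N\ge0$ on $\R^n$ and $N\ge1$ on $Z$. Here $\E[N]$ is the same for all $\Prob\in\mathcal P$.
\end{prop}

\begin{prop}[S-lemma \cite{Yak,PT} and convex duality \cite{Roc}]\label{prop:S}
Let $L$ be quadratic or concave. If $L\le t$ on an ellipsoid $\{p\le r\}$, then there is $\lambda\ge0$ such that
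\begin{align}\label{eq:S}
L(x)\le t+\lambda\,(p(x)-r)\quad\text{for all }x\in\R^n .
\end{align}
\end{prop}

\section{Exactness of Risk-Aware Verification}\label{sec:main}

\subsection{Preparations}

\begin{defi}[Lossless function]
A loss $L$ is \emph{lossless} if, whenever $L\le t$ on an ellipsoid $\{p\le r\}$, inequality \eqref{eq:S} holds for some $\lambda\ge0$.
\end{defi}

Let $M=\sup L\in(-\infty,\infty]$. A \emph{basin} of $L$ is a connected component of the open set $\{L<M\}$. If the supremum is not attained, the only basin is $\R^n$. For a basin $U$, let $L_U$ be the function equal to $L$ on $U$ and to $M$ elsewhere.

\begin{defi}[Three types of basin]
A basin $U$ is of
\begin{itemize}
\item \emph{Type I} if $L_U$ is concave on $\R^n$.
\item \emph{Type II} if there are a nonconcave quadratic $q$ and a level $s^*\in(-\infty,\infty]$ such that $U$ is a component of $\{q<s^*\}$ and
\begin{align*}
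L=g\circ q\quad\text{on }U,
\end{align*}
where $g$ is concave and strictly increasing on $q(U)$.
\item \emph{Type III} if, in some affine coordinates $(\xi,\zeta,\omega)\in\R^j\times\R\times\R^{n-j-1}$ with $j\ge1$, we have $U=\{q<s^*\}$ for $q=\|\xi\|^2-\zeta^2$ and some $s^*\in(0,\infty]$, and
\begin{align*}
L=g_\pm\circ q\quad\text{on }U\cap\{\pm\zeta\ge0\}.
\end{align*}
Here $g_+$ and $g_-$ are concave and strictly increasing on $(-\infty,s^*)$ and agree on $[0,s^*)$.
\end{itemize}
\end{defi}

Thus Type III allows a different profile in each half of the double cone $\{q<0\}$.

\subsection{Neural Network Model}
Let $f:\R^n\to\R^{n_f}$ be a feed-forward network with continuous activations. As in \cite{Kis}, a symmetric matrix $S$ specifies the loss
\begin{align}\label{eq:loss}
L(x)=\begin{bmatrix}x\\f(x)\\1\end{bmatrix}^{\top}S\begin{bmatrix}x\\f(x)\\1\end{bmatrix}.
\end{align}
This includes every linear function of $(x,f(x))$. A threshold $t$ can be absorbed into $S$. The linear matrix inequality (LMI) of \cite{Kis} combines a risk-aware input QC with globally valid activation QCs, and its feasibility implies $\WC_\varepsilon[L]\le t$. Our lower bounds use only this implication, so they apply to every choice of the QCs.

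\subsection{Necessary and Sufficient Condition}

\begin{thm}\label{thm:main}
For a continuous $L:\R^n\to\R$, the following are equivalent.
\begin{itemize}
\item[(a)] For some $\varepsilon\in(0,1)$, the equality $\WC_\varepsilon[L]=\WV_\varepsilon[L]$ holds for all $\mu$ and all $\Sigma\succ0$.
\item[(b)] The same holds for every $\varepsilon\in(0,1)$.
\item[(c)] $L$ is lossless.
\item[(d)] Every basin of $L$ is of Type I, II or III.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendices A--E.
\end{IEEEproof}

The list contains $\|x\|$, $-e^{-\|x\|^2}$ and $\cos x_1$. It contains $\min\{0,p_1-1,\dots,p_k-1\}$ when the ellipsoids $\{p_i\le1\}$ are disjoint, in analogy with the hollows of \cite{YAB}. It does not contain $(x_1)^+$, $x_1^4$, or any norm whose unit ball is not an ellipsoid.

Type III cannot be omitted. The loss
\begin{align*}
L(x)=-x_1x_2-(x_1)^+(x_2)^+
\end{align*}
has the form \eqref{eq:loss} for one ReLU layer. It is of Type III, with $q=-x_1x_2$, $\zeta=(x_1+x_2)/2$, $g_+(s)=\min\{s,2s\}$ and $g_-(s)=s$. It is not concave. Nor is it a strictly increasing function of one quadratic: that quadratic would be constant on the two axes and hence even, whereas $L$ is not even.

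For any loss outside the list and any $\varepsilon$, Theorem~\ref{thm:main} gives moments and a threshold for which the worst-case chance constraint holds and the LMI of \cite{Kis} is infeasible.

\subsection{Consequences for Networks}
A linear specification on a ReLU network gives a piecewise affine loss. In this class, the sufficient condition of \cite{ZKR} can be improved only for losses that are essentially one-dimensional. Those are described by Lemma~\ref{lem:line}.

\begin{cor}\label{cor:relu}
Let $L$ be continuous and piecewise affine, and suppose it is not of the form $h(w^\top x)$. Then $L$ is lossless if and only if it is concave.
\end{cor}

The next result covers the outputs of tanh and sigmoid networks, which are bounded, and all ellipsoidal output specifications.

\begin{cor}\label{cor:below}
A loss that is bounded below is lossless if and only if every basin is of Type II with a convex quadratic $q$ that attains its minimum.
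\end{cor}
\begin{IEEEproof}[Proofs]
See Appendix F.
\end{IEEEproof}

\subsection{Size of the Gap}
One might hope to recover the equivalence approximately by imposing WC-CVaR at a more lenient risk level. A simple condition rules this out.

\begin{prop}\label{prop:gap}
Suppose that the restriction of $L$ to some line has a local maximum, not necessarily strict, that is not a global maximum on that line. Then for all $\delta,\varepsilon\in(0,1)$ there are $\mu$ and $\Sigma\succ0$ such that
\begin{align}\label{eq:gap}
\WV_\delta[L]\le\max_{\mathcal E_\delta}L<\WC_\varepsilon[L].
\end{align}
The hypothesis holds if, near some point, $L=\max\{l_1,l_2\}$ for affine functions $l_1,l_2$ that are equal at that point, and $\nabla l_2$ is not a multiple of $\nabla l_1$.
\end{prop}

Here $\delta$ may be arbitrarily close to $0$ and $\varepsilon$ arbitrarily close to $1$, while $L$ stays fixed.

\begin{cor}\label{cor:generic}
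Let $n\ge2$ and $L(x)=\sum_{i=1}^k a_i(w_i^\top x+b_i)^+$. For Lebesgue-almost all parameters, one of two alternatives holds. Either all $a_i<0$, and WC-CVaR always equals WC-VaR, or the conclusion of Proposition~\ref{prop:gap} holds.
\end{cor}
\begin{IEEEproof}[Proofs]
See Appendix G.
\end{IEEEproof}

The agreement of the two methods in \cite{Kis} therefore comes from their common relaxation. With globally valid activation QCs, the confidence-ellipsoid method proves an inequality of the form \eqref{eq:S}, and so it already bounds the whole tail. The requirements themselves can be arbitrarily far apart.

\section{Applications}\label{sec:app}

\subsection{Closed-loop Reachability}
Let $F(x)=Ax+Bf(x)\in\R^n$ be the next state under a ReLU controller $f$. An ellipsoidal safe set corresponds to the loss $L(x)=F(x)^\top E^{-1}F(x)$ with $E\succ0$.

\begin{cor}\label{cor:loop}
Suppose that $n\ge2$ and that $F$ is unbounded and has an isolated zero. Then $L$ is lossless if and only if it is a single quadratic on all of $\R^n$.
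\end{cor}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

Thus the two requirements agree for all moments only when the nonlinearity of the controller has no effect on the norm that defines the safe set.

For a half-space specification, take the plant used in \cite{Kis}, for which $F_1(x)=0.2x_1-f(x)$. Saturate the linear feedback $u=-x_1+2x_2$ used there, so that
\begin{align*}
f(x)=(u+1)^+-(u-1)^+-1 .
\end{align*}
Near the line $u=1$,
\begin{align*}
F_1(x)=\max\{1.2x_1-2x_2,\ 0.2x_1-1\}.
\end{align*}
The two gradients are linearly independent, so Proposition~\ref{prop:gap} applies to $L=F_1$.

\subsection{Classification}
In classification the threshold is fixed at zero, and the gap persists there. Consider a two-class network with three hidden neurons in which the wrong score minus the correct score is
\begin{align*}
L(x)=(x_1)^+-(-x_1)^++(x_2-x_1)^+=\max\{x_1,x_2\}.
\end{align*}
Fix $\delta\in(0,1)$ and $0<\eta<\delta/32$, and let
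\begin{align*}
\mu=(-\eta,-1),\qquad\Sigma=\tfrac\delta2\operatorname{diag}(\eta^2,1).
\end{align*}
The ellipsoid $\mathcal E_\delta$ lies in the quadrant $\{L\le0\}$. Hence the wrong class has the larger score with probability at most $\delta$ under every $\Prob\in\mathcal P$.

Now let $x_2$ equal each of $1$ and $-3$ with probability $\delta/16$, and equal $-1$ otherwise. Independently, let $x_1=-\eta\pm\eta\sqrt{\delta/2}$ with equal probabilities. This distribution belongs to $\mathcal P$, and $L\ge(x_2)^+-2\eta$ on its support. Therefore
\begin{align*}
\WC_\varepsilon[L]\ge\E[L]\ge\delta/16-2\eta>0
\end{align*}
for every $\varepsilon\in(0,1)$. This margin has no WC-CVaR certificate at any risk level.

\section{Conclusions and Future Work}\label{sec:conc}
We have found all continuous losses for which the equivalence between WC-CVaR and worst-case chance constraints holds for every mean and covariance. The same list describes all continuous functions that satisfy the S-lemma on ellipsoids. Beyond concave functions and quadratics, it contains only concave reparametrizations, combinations on disjoint basins, and the double-cone family.

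Other losses may give equality for one particular pair $(\mu,\Sigma)$. We have not classified the losses that give equality when the moments are restricted, for example to isotropic covariances. The corresponding question for ambiguity sets with bounded support also remains open.

\section*{APPENDIX}

\subsection{Equivalence of (a), (b) and (c)}
For a gauge $p$ and $r\ge0$, let
\begin{align*}
v_p(r)=\max\{L(x):p(x)\le r\}.
\end{align*}
This function is nondecreasing and continuous. We first note that
\begin{align}\label{eq:conc}
L\text{ is lossless}\iff v_p\text{ is concave for every gauge }p .
\end{align}
Indeed, for $\lambda\ge0$, inequality \eqref{eq:S} with $t=v_p(r)$ says exactly that $v_p(r')\le v_p(r)+\lambda(r'-r)$ for all $r'\ge0$. A nondecreasing function on $[0,\infty)$ has such a supporting line at every $r>0$ if and only if it is concave.

Clearly (b) implies (a).

\emph{(a) implies (c).} Fix $p$, $r_1,r_2\ge0$ and $\theta\in(0,1)$, and let $x_i$ attain $v_p(r_i)$. Put
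\begin{align*}
\bar r=\theta r_1+(1-\theta)r_2,\quad
\bar v=\theta L(x_1)+(1-\theta)L(x_2).
\end{align*}
For $\eta>0$, let $\Prob_0$ place mass $\varepsilon\theta$ at $x_1$, mass $\varepsilon(1-\theta)$ at $x_2$, and the remaining mass uniformly on $\{p\le\varepsilon\eta\}$. Its covariance is positive definite. Let $\mathcal P$ be the ambiguity set with the moments of $\Prob_0$.

Every $\Prob\in\mathcal P$ has $\E_\Prob[p]\le\varepsilon(\bar r+\eta)$, and hence $\Prob(p>\bar r+\eta)\le\varepsilon$. Thus $\WV_\varepsilon[L]\le v_p(\bar r+\eta)$. On the other hand, keeping only the two atoms gives
\begin{align*}
\beta+\tfrac1\varepsilon\E_{\Prob_0}[(L-\beta)^+]\ge\bar v\quad\text{for every }\beta .
\end{align*}
By (a), $\bar v\le v_p(\bar r+\eta)$. Letting $\eta\downarrow0$ shows that $v_p$ is concave.

\emph{(c) implies (b).} This step follows the argument of \cite{ZKR}. Suppose $\sup_{\Prob\in\mathcal P}\Prob(L>t)\le\varepsilon$, and let $\varepsilon<\varepsilon'<1$. Apply Proposition~\ref{prop:dual} and add a small positive multiple of $1+\|x\|^2$. This gives a strictly convex quadratic $N\ge0$ with $N>1$ on $\{L>t\}$ and $\E[N]\le\varepsilon'$.

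Since $\min N<1$, the set $\{N\le1\}$ is an ellipsoid, and $L\le t$ on it. By (c), $L\le t+\lambda(N-1)$ for some $\lambda\ge0$. With $\beta=t-\lambda$ we have $(L-\beta)^+\le\lambda N$, so $\WC_{\varepsilon'}[L]\le t$.

The function $\alpha\mapsto\alpha\,\WC_\alpha[L]$ is an infimum of affine functions. It is finite on $(0,1)$ by the last bound on $(L-\beta)^+$ and by \eqref{eq:order}. Hence it is continuous, and $\varepsilon'\downarrow\varepsilon$ gives $\WC_\varepsilon[L]\le t$. Together with \eqref{eq:order}, this proves (b).\hfill$\blacksquare$

\subsection{Proof that (d) Implies (c)}
Let $\mathcal E=\{p\le r\}$. It suffices to treat $t=\max_{\mathcal E}L$. If $t=M$, take $\lambda=0$. Otherwise $\mathcal E$ lies in one basin $U$.

It is enough to find $\lambda\ge0$ such that $\Lambda=t+\lambda(p-r)$ satisfies $L\le\Lambda$ on $U$. In that case $\Lambda\ge M$ on $\partial U$. The convex set $\{\Lambda<M\}$ contains $\mathcal E$ and misses $\partial U$, so it lies in $U$. Hence $L\le M\le\Lambda$ outside $U$.

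For Type I, apply Proposition~\ref{prop:S} to $L_U$.

For the other types, let $s=\max_{\mathcal E}q$, which is an interior point of $q(U)$. Proposition~\ref{prop:S} gives $q\le s+\nu(p-r)$, with $\nu>0$ because $q$ is unbounded above. For Type II, let $\sigma>0$ be a supergradient of $g$ at $s$. Then on $U$,
\begin{align}\label{eq:tangent}
g\circ q\le g(s)+\sigma(q-s)\le t+\sigma\nu(p-r)=:\Lambda .
\end{align}
For Type III with $s>0$, the same $\sigma$ works for $g_+$ and $g_-$, because these concave functions agree near $s$.

It remains to treat Type III with $s\le0$. Since $q$ has no local maximum, the interior of $\mathcal E$ lies in $\{q<0\}$, say in the half where $\zeta>0$. Use \eqref{eq:tangent} with $g=g_+$. This proves $L\le\Lambda$ on $U$ except on $\{q<0,\ \zeta<0\}$, where $L<g_+(0)$. The second inequality in \eqref{eq:tangent} holds on all of $\R^n$. On the hyperplane $\zeta=0$ we have $q\ge0$, and so
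\begin{align*}
\Lambda\ge g_+(s)-\sigma s\ge g_+(0).
\end{align*}
The convex set $\{\Lambda<g_+(0)\}$ therefore misses this hyperplane. It contains the center of $\mathcal E$, so it lies in $\{\zeta>0\}$. Thus $L\le\Lambda$ on the remaining set as well.\hfill$\blacksquare$

\subsection{Lossless Functions on a Line}
We first outline the proof that (c) implies (d). On any line, a lossless function is symmetric around each strict local minimum. This symmetry relates the gradients at the two ends of a chord of a level set, and the relation forces the level set to be a quadric. Moving the chord then spreads one quadratic over the entire basin.

In Appendices C--E, $L$ is lossless. Its restriction $h$ to any line is lossless too. To see this, choose affine coordinates $(u,y)\in\R^{n-1}\times\R$ in which the line is $u=0$, and take $p_k=(y-c)^2+k\|u\|^2$. As $k\to\infty$, the concave functions $v_{p_k}(r)$ converge to $\max\{h(y):(y-c)^2\le r\}$. Now apply \eqref{eq:conc}.

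\begin{lem}\label{lem:line}
Let $h:\R\to\R$ be lossless and $m=\sup h$. Each component $I$ of $\{h<m\}$ is one of the following.
\begin{itemize}
\item A \emph{slope}: $h$ is concave and strictly monotone on $I$, and $I$ is unbounded in the direction in which $h$ decreases.
\item A \emph{valley}: $I=\{|y-c|<\rho^*\}$ with $0<\rho^*\le\infty$, and $h(y)=G((y-c)^2)$ on $I$, where $G$ is concave and strictly increasing. We call $c$ the \emph{center}.
\end{itemize}
\end{lem}
\begin{IEEEproof}
For $[a,b]\subset I$ with $a<b$, and $t=\max_{[a,b]}h$, we have
\begin{align}\label{eq:1d}
h(y)\le t+\lambda(y-a)(y-b)\quad\text{for all }y .
\end{align}
Here $\lambda>0$, since $t<m$. Hence $h<\max\{h(a),h(b)\}$ on $(a,b)$. So $h$ is strictly quasiconvex on $I$. It is therefore either strictly monotone, or strictly decreasing up to a point $c$ and strictly increasing after it.

Suppose $h$ is increasing; the decreasing case is symmetric. Since $h=m$ at any finite endpoint, $I$ is unbounded to the left. Fix $b\in I$. For $a<b-2$, write \eqref{eq:1d} as
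\begin{align*}
h(y)\le h(b)+\sigma_a(y-b)\frac{y-a}{b-a}.
\end{align*}
Taking $y=b-1$ gives $0<\sigma_a\le2(h(b)-h(b-1))$. Along a sequence $a\to-\infty$ we obtain a supporting line at $b$. So $I$ is a slope.

In the remaining case, let $t^*$ be the smaller of the limits of $h$ at the two ends of $I$. For $h(c)<t<t^*$, write
\begin{align*}
\{y\in I:h(y)\le t\}=[\gamma_t-\rho_t,\gamma_t+\rho_t],
\end{align*}
and fix a multiplier $\lambda_t$ in \eqref{eq:1d} for this interval. Take two levels $t,t'$ and put $\Delta=|\gamma_t-\gamma_{t'}|$. Evaluating \eqref{eq:1d} at the endpoint of the $t'$-interval nearest to $\gamma_t$ gives
\begin{align}\label{eq:levels}
(t'-t)/\lambda_t\le(\rho_{t'}-\Delta)^2-\rho_t^2 .
\end{align}
If $t<t'$, the intervals are nested, so $\Delta\le\rho_{t'}-\rho_t$. Adding \eqref{eq:levels} to the same inequality with $t$ and $t'$ exchanged yields
\begin{align*}
4\rho_t\Delta\le2\Delta(\rho_t+\rho_{t'}-\Delta)\le(t'-t)\Big(\frac1{\lambda_{t'}}-\frac1{\lambda_t}\Big).
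\end{align*}
Apply this to $k$ equal subintervals of $[t,t']$ and sum. Since $\rho$ is increasing and the right side telescopes,
\begin{align*}
4\rho_t|\gamma_t-\gamma_{t'}|\le\frac{t'-t}{k}\Big(\frac1{\lambda_{t'}}-\frac1{\lambda_t}\Big).
\end{align*}
Letting $k\to\infty$ shows that $\gamma_t$ is constant. Letting $t\downarrow h(c)$ shows that it equals $c$. With $\Delta=0$, \eqref{eq:levels} says that $G:\rho_t^2\mapsto t$ has a supporting line at every point. So $G$ is concave.

Let $\rho^*=\sup_t\rho_t$. If $\rho^*=\infty$, then $I=\R$. Otherwise $h(c\pm\rho^*)=t^*$. On the side where $t^*$ is the limit of $h$, this value is not attained in $I$. The corresponding point is thus an endpoint of $I$. Hence $t^*=m$ and $I=(c-\rho^*,c+\rho^*)$.
\end{IEEEproof}

A point of a slope has only lower values on one side. Therefore
\begin{align}\label{eq:test}
\begin{gathered}
y_1<y_2<y_3,\quad h(y_2)<\min\{h(y_1),h(y_3)\}\\
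\Longrightarrow\quad y_2\text{ lies in a valley}.
\end{gathered}
\end{align}

A \emph{valley of $L$} is a valley of its restriction to some line, viewed as a subset of $\R^n$. We parametrize lines by $y\mapsto x+ye$, and call two lines near if their pairs $(x,e)$ are near.

Valleys persist under perturbation. Let $J$ be a compact parameter interval in a valley $V$. Choose parameters $y_1,y_3$ on opposite sides of $J$ at which $L$ exceeds its maximum over $J$. This strict inequality remains true on nearby lines. By \eqref{eq:test}, $J$ lies in a single valley on each such line. We call it the \emph{continuation} of $V$. Enlarging $J$ does not change it on sufficiently near lines. Its center depends continuously on the line, because it is the unique minimizer.

\subsection{From a Valley to a Quadratic}
Assume $n\ge2$. We say that a quadratic $q$ \emph{governs} a valley $V$ if $q$ is strictly convex along $V$ and, on every sufficiently near line, the center of the continuation of $V$ is the minimizer of $q$. In that case $q$ also governs all sufficiently near continuations.

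\begin{lem}\label{lem:quadric}
Every valley is governed by some quadratic.
\end{lem}
\begin{IEEEproof}
Choose affine coordinates $(u,y)$ in which the valley lies on $u=0$, has center $0$, and contains $|y|\le2$. Let $e_n=(0,1)$.

\emph{Step 1: Regularity.} On lines with $(x,e)$ near $(0,e_n)$, we have $L=G((y-c)^2)$ on $[-2,2]$, where $G$ and $c$ depend on the line and $|c|<1/8$. By concavity, the secant slopes of $G$ for parameters in $[1/2,3/2]$ lie between those for the parameter pairs $(3/2,2)$ and $(1/4,1/2)$. These two slopes depend continuously on the line and are positive.

Hence there are $0<k_1<k_2$ such that, near the point $e_n$, the difference quotients of $L$ in every direction near $e_n$ lie in $[k_1,k_2]$. Using $n$ independent directions shows that $L$ is Lipschitz there. The same holds near $-e_n$, with the signs reversed.

The map $(u,y)\mapsto(u,L(u,y))$ is thus bi-Lipschitz near each of $\pm e_n$. Both images contain $D\times T$, where $D$ is a small open ball around $0$ and $T$ is a small interval around $L(e_n)=L(-e_n)$. For $t\in T$, the level set $\{L=t\}$ contains two disjoint Lipschitz graphs
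\begin{align*}
\mathcal A=\{(u,\varphi(u)):u\in D\},\quad
\mathcal B=\{(u,\psi(u)):u\in D\},
\end{align*}
near $e_n$ and $-e_n$, respectively.

Lipschitz maps of $\R^n$ preserve null sets. By the theorems of Rademacher and Fubini \cite{EG}, we can fix $t$ so that $L$ is differentiable at almost every point of both graphs. Let $\mathcal A^*$ and $\mathcal B^*$ be the full-measure subsets on which both $L$ and the graph function are differentiable. On these sets, $\nabla L$ is normal to the graph and $|\partial_yL|\ge k_1$.

\emph{Step 2: The chord identity.} For $x\in\mathcal A^*\cup\mathcal B^*$, define the affine function $\tau_x(z)=\nabla L(x)^\top(z-x)$. If $D$ and $T$ are small, any $a\in\mathcal A$ and $b\in\mathcal B$ lie in a common valley. Since $L(a)=L(b)$, its center is their midpoint. Thus
\begin{align*}
L(a+\theta(b-a))=L(b+\theta(a-b))
\end{align*}
for small $|\theta|$. Differentiating at $\theta=0$ gives the Joachimsthal identity
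\begin{align}\label{eq:J}
\tau_a(b)=\tau_b(a),\qquad a\in\mathcal A^*,\ b\in\mathcal B^* .
\end{align}

\emph{Step 3: A nonzero quadratic vanishes on $\mathcal A\cup\mathcal B$.} Suppose first that one graph, say $\mathcal A$, lies in a hyperplane $\{\pi=0\}$, where $\pi$ is affine. This hyperplane meets each vertical line over $D$ only in $\mathcal A$, so $\pi$ has no zero on $\mathcal B$. Fix $b_0\in\mathcal B^*$ and let $\kappa=\tau_{b_0}/\pi(b_0)$, a nonzero affine function.

For $a\in\mathcal A^*$, the function $\tau_a$ is a multiple of $\pi$, and \eqref{eq:J} at $b_0$ gives $\tau_a=\kappa(a)\pi$. For any $b\in\mathcal B^*$, \eqref{eq:J} now shows that $\tau_b-\pi(b)\kappa$ vanishes on $\mathcal A^*$. It is therefore a multiple of $\pi$. Evaluating at $b$ gives
\begin{align*}
\tau_b=\pi(b)\kappa-\kappa(b)\pi .
\end{align*}
Hence $\nabla(\kappa/\pi)(b)=\nabla L(b)/\pi(b)^2$ is normal to $\mathcal B$. The locally Lipschitz function $u\mapsto(\kappa/\pi)(u,\psi(u))$ has zero derivative almost everywhere, so it is constant. It vanishes at $b_0$. We can thus take $q=\pi\kappa$.

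Suppose next that neither graph lies in a hyperplane. Then each of $\mathcal A^*$ and $\mathcal B^*$ affinely spans $\R^n$. Choose an affine basis $b_0,\dots,b_n\in\mathcal B^*$ with barycentric coordinate functions $\beta_0,\dots,\beta_n$, and put
\begin{align*}
K(x,z)=\sum_{i=0}^n\beta_i(z)\,\tau_{b_i}(x).
\end{align*}
This is affine in each argument. By \eqref{eq:J}, $K(a,\cdot)=\tau_a$ for $a\in\mathcal A^*$. For $b\in\mathcal B^*$, it follows that $K(a,b)=\tau_b(a)$ for all $a\in\mathcal A^*$, and so $K(\cdot,b)=\tau_b$. Thus $q(x)=K(x,x)$ vanishes on $\mathcal A^*\cup\mathcal B^*$, and by continuity on $\mathcal A\cup\mathcal B$.

We must exclude $q\equiv0$. Write $\nabla_zK(x,z)=H(x)=Rx+w$. Then $q_2(x)=x^\top Rx$. On $\mathcal A^*$ we have $H=\nabla L$, so $H_n\ge k_1$ on $\mathcal A$ and
\begin{align*}
\partial_i\varphi(u)=-\frac{H_i(u,\varphi(u))}{H_n(u,\varphi(u))}\quad\text{almost everywhere}.
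\end{align*}
The right side is continuous. Hence $\varphi$ is $C^1$, and the same formula then shows that it is $C^2$. Let $a(\theta)$ be the curve in $\mathcal A$ above a linearly parametrized segment in $D$. Differentiating $H(a)^\top a'=0$ gives
\begin{align*}
q_2(a')+H_n(a)\,a_n''=0 .
\end{align*}
If $q\equiv0$, then $a_n''=0$ on every such segment, so $\varphi$ is affine. This contradicts our assumption.

\emph{Step 4: Centers.} For each $u\in D$, the polynomial $q(u,\cdot)$ has two distinct zeros. If the coefficient of $y^2$ were zero, $q$ would vanish on $D\times\R$, and hence everywhere. After changing the sign of $q$ if necessary, this coefficient is positive.

Every sufficiently near line crosses both $\mathcal A$ and $\mathcal B$ within the continuation of the valley. Both $L$ and $q$ take equal values at the two crossing points. Their midpoint is therefore both the center of the valley and the minimizer of $q$.
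\end{IEEEproof}

\begin{lem}\label{lem:local}
Let $q$ govern a valley $V$.
\begin{itemize}
\item[(i)] There is a concave, strictly increasing function $g_V$ such that $L=g_V\circ q$ on $V$ and in an $\R^n$-neighborhood of each noncentral point of $V$.
\item[(ii)] If $\tilde q$ also governs $V$, then $q$ and $\tilde q$ have the same minimizer on every line on which both are strictly convex.
\end{itemize}
\end{lem}
\begin{IEEEproof}
(i) Lemma~\ref{lem:line} gives $g_V$ on $V$. Let $a\in V$ be noncentral, and let $b$ be its mirror image in the center. For $x$ near $a$, choose $z\in V$ near $b$ with $q(z)=q(x)$. The segment $[x,z]$ lies in a continuation of $V$. Its midpoint minimizes $q$ on that line, and so is the center. Therefore $L(x)=L(z)=g_V(q(x))$.

(ii) The minimizer of $q$ on $y\mapsto x+ye$ is $-\nabla q(x)^\top e/(2q_2(e))$, a rational function of $(x,e)$. The rational functions for $q$ and $\tilde q$ agree on an open set, so they agree wherever both are defined.
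\end{IEEEproof}

\subsection{Proof that (c) Implies (d)}
Let $U$ be a basin. Every valley is a connected subset of $\{L<M\}$, so a valley that meets $U$ lies in $U$.

Suppose first that $U$ contains no valley. On a line contained in $U$, the restriction of $L$ consists of at most two slopes and an interval, possibly empty, on which it equals its supremum. Such a function is concave. On a line $\ell$ that meets both $U$ and its complement, the supremum of $L$ is $M$. Then $\ell\cap U$ is a union of at most two slopes, and $L_U=M$ on the rest of $\ell$. On all other lines $L_U$ is constant. Hence $L_U$ is concave, and $U$ is of Type I.

Now suppose that $U$ contains a valley $V_0$. If $n=1$, then $U=V_0$ is of Type II. So assume $n\ge2$. Let $q$ govern $V_0$, let $c_0$ be the center of $V_0$, and put $s^*=\sup_{V_0}q$. Let $W$ be the component of $\{q<s^*\}$ that contains $V_0$.

Call a direction $e$, or a line with this direction, \emph{positive} if $q_2(e)>0$. An \emph{$s$-chord} is an unordered pair $\{a,b\}$ with
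\begin{align*}
q(a)=q(b)=s,\qquad q_2(a-b)>0 .
\end{align*}
Since $\nabla q(a)^\top(a-b)=q_2(a-b)$, both endpoints are regular points of $q$. Call the chord \emph{good} if $[a,b]$ lies in a valley governed by $q$. By continuation and Lemma~\ref{lem:local}(i), the good $s$-chords form an open subset of the $s$-chords. On this subset, the common value of $L$ at the two endpoints is locally constant.

\emph{Step 1: The good $s$-chords also form a closed subset.} We first keep one endpoint fixed. Suppose that the $s$-chords $\{a_k,b\}$ are good and converge to an $s$-chord $\{a,b\}$. Then $L(a)=L(b)$.

By Lemma~\ref{lem:local}(i), $L$ is a strictly increasing function of $q$ near $b$. So on the line through $a$ and $b$, it increases strictly through $b$ in the direction away from $a$. By \eqref{eq:test}, the points of $(a,b)$ near $b$ lie in a valley $V$. Since $b$ is not a maximizer on this line, $b\in V$.

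Let $\tilde q$ govern $V$. For large $k$, the continuation of $V$ on the line through $a_k$ and $b$ contains $b$. It is therefore the valley containing $[a_k,b]$, and it is governed by both $q$ and $\tilde q$. By Lemma~\ref{lem:local}(ii), $q$ governs $V$. Thus $V$ is symmetric about $(a+b)/2$ and contains $[a,b]$. So $\{a,b\}$ is good.

Now let an $s$-chord $\{a,b\}$ be any limit of good $s$-chords. Choose connected neighborhoods $O_a$ and $O_b$ of its endpoints in $\{q=s\}$ such that every pair in $O_a\times O_b$ is an $s$-chord. One such pair $\{a',b'\}$ is good. The points of $O_a$ that form a good chord with $b'$ make up a nonempty open and closed subset of $O_a$. Hence $\{a,b'\}$ is good. The same argument on $O_b$, with $a$ fixed, shows that $\{a,b\}$ is good.

\emph{Step 2: If a positive line $\ell$ meets $W$, then $\ell\cap W$ is a valley governed by $q$.} The positive directions form a connected subset $\Theta$ of projective space. To see this, diagonalize $q_2$ and shrink to zero the coordinates with nonpositive coefficients. This deforms $\Theta$ within itself onto a projective space.

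Let $C$ be a component of $\{q<s\}$. A point of $C$ and a direction in $\Theta$ determine an $s$-chord, continuously. Hence the $s$-chords that pass through $C$ form a connected family. By Step 1,
\begin{itemize}
\item[$(*)$] if one $s$-chord through $C$ is good, then all are good, and $L$ takes a single value at their endpoints.
\end{itemize}

Let $x\in\ell\cap W$, and join $x$ to $c_0$ by a path in $W$. For all sufficiently large $s<s^*$, this path lies in $\{q<s\}$. The $s$-chord in $V_0$ is good, so by $(*)$ the $s$-chord on $\ell$ is good. These nested chords exhaust the interval $\ell\cap\{q<s^*\}=\ell\cap W$. Thus $\ell\cap W$ lies in one valley $V$ governed by $q$.

We have $V=\ell\cap\{q<s'\}$ for some $s'\ge s^*$. If $s'>s^*$, apply the inclusion just proved with $V$ in place of $V_0$. It shows that $V_0$ contains all points of its line with $q<s'$, which contradicts the definition of $s^*$. Hence $V=\ell\cap W$.

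\emph{Step 3: The form of $L$ on $W$.} By Step 2, every $s$-chord with $s<s^*$ that meets $W$ is good. Every $x\in W$ with $\nabla q(x)\ne0$ is an endpoint of such a chord: choose a positive direction $e$ with $\nabla q(x)^\top e\ne0$.

In suitable affine coordinates, and after subtracting a constant from $q$ and $s^*$, we have
\begin{align*}
q=\|\xi\|^2-\|\zeta\|^2\quad\text{or}\quad q=\|\xi\|^2-\|\zeta\|^2+\omega_1 ,
\end{align*}
with $\dim\xi\ge1$. In the second form, each set $\{q<s\}$ is the region below a graph, and is connected. In the first form, shrinking $\xi$ to zero deforms it onto $\{\xi=0,\ \|\zeta\|^2>-s\}$. So it is connected or empty unless $\dim\zeta=1$ and $s\le0$. In that case it has two components, distinguished by the sign of $\zeta$.

Consequently, $W\cap\{q<s\}$ is connected for every $s\in(\inf_Wq,s^*)$, unless
\begin{align}\label{eq:split}
q=\|\xi\|^2-\zeta^2,\qquad\dim\zeta=1,\qquad s^*>0 .
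\end{align}

Suppose \eqref{eq:split} fails. For $s\in(\inf_Wq,s^*)$, let $g(s)$ be the value given by $(*)$ for $C=W\cap\{q<s\}$. Then $L=g\circ q$ at all regular points of $q$ in $W$. By Lemma~\ref{lem:local}(i), $g$ is concave and strictly increasing near every point of its interval of definition, and hence on the whole interval. Regular points are dense. So $L=g\circ q$ on $W$, after extending $g$ continuously to $\inf_Wq$ if this value is attained.

Suppose \eqref{eq:split} holds. Then $W=\{q<s^*\}$. Define $g_\pm(s)$ by $(*)$, using the only component of $\{q<s\}$ when $s>0$, and the component in $\{\pm\zeta>0\}$ when $s\le0$. Then $L=g_\pm\circ q$ on $W\cap\{\pm\zeta>0\}$, where all points are regular and all levels below $s^*$ occur. As before, $g_\pm$ are concave and strictly increasing. By continuity they agree on $[0,s^*)$, and the formulas extend to $\zeta=0$.

Thus $L$ has the form of Type II or Type III on $W$.

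\emph{Step 4: $W=U$.} Every point of $W$ lies in a valley, so $W\subset U$. If $s^*=\infty$, then $W=\R^n$ and we are done. Otherwise $q=s^*$ on $\partial W$, so Step 3 shows that $L$ takes a single value $m$ on $\partial W$.

On each positive line through $c_0$, the valley $\ell\cap W$ is bounded. Its endpoints maximize $L$ on $\ell$, so $L\le m$ on $\ell$. These lines cover a neighborhood of an endpoint $a$ of $V_0$. Hence $L\le m=L(a)$ on a small ball centered at $a$.

Apply \eqref{eq:S} to this ball with $t=m$, and evaluate at $a$. This forces $\lambda=0$, so $m=M$. Therefore $\partial W$ does not meet the connected set $U$, and $W=U$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\subsection{Proofs of Corollaries \ref{cor:relu}, \ref{cor:below} and \ref{cor:loop}}
In each case, sufficiency follows from Proposition~\ref{prop:S} or Theorem~\ref{thm:main}. We assume that $L$ is lossless and nonconstant, and prove necessity. Note that $L=\inf_UL_U$, where $U$ ranges over the basins.

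\begin{IEEEproof}[Proof of Corollary \ref{cor:relu}]
If all basins are of Type I, then $L$ is concave. Suppose instead that $U$ is of Type II or III. On some open ball in $U$, the loss is affine with gradient $w$ and is also a strictly increasing function of $q$. So $w\ne0$, and $q$ depends only on $w^\top x$, first on the ball and then everywhere. Thus $U$ is of Type II and is a slab or all of $\R^n$, and $L_U$ depends only on $w^\top x$.

Any other basin of Type II or III is likewise a slab. It is disjoint from $U$, and so it is parallel to $U$. If $U'$ is another basin of Type I, then the concave function $L_{U'}$ is constant on $U$, which contains a hyperplane orthogonal to $w$. A finite concave function that is constant on a line is constant on every parallel line. So $L_{U'}$ also depends only on $w^\top x$. Hence $L=h(w^\top x)$, contrary to the hypothesis.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:below}]
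A concave function on $\R^n$ that is bounded below is constant. This excludes Type I. Suppose the quadratic $q$ of a basin $U$ is unbounded below on $\R^n$. Then there is a direction along which $q$ is concave and nonconstant on every line. From any point of $U$, it decreases to $-\infty$ along a ray, and this ray stays in $U$. A concave, strictly increasing profile then tends to $-\infty$ too, a contradiction. So $q$ is bounded below. It is therefore convex and attains its minimum, and $U$ is of Type II.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:loop}]
The loss is nonnegative and unbounded. By Corollary~\ref{cor:below}, $L=g\circ q$ on $\R^n$ with $q$ convex. The minimizers of $q$ form an affine subspace and are the zeros of $F$. So there is exactly one, say $x_0$, and we may take $q$ to be a gauge centered at $x_0$.

On the interior of each linear region of $F$, the loss is a quadratic that is constant on an open piece of some ellipsoidal surface $\{q=s\}$. Since $n\ge2$, this quadratic equals $\alpha q+\beta$. Here $\alpha>0$ because $g$ is strictly increasing. The affine map $\R^n\to\R^n$ that represents $F$ on the region is therefore invertible. It has a zero, so $\beta=0$.

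The function $L/q$ is thus continuous on the connected set $\R^n\setminus\{x_0\}$ and takes finitely many values. Hence it is constant.
\end{IEEEproof}

\subsection{Proofs of Proposition \ref{prop:gap} and Corollary \ref{cor:generic}}
\begin{IEEEproof}[Proof of Proposition \ref{prop:gap}]
Choose $x_0$, $e$ and $\rho>0$ such that $L(x_0+ye)\le L(x_0)$ for $|y|\le\rho$, while
\begin{align*}
\Delta=L(x_0+e)-L(x_0)>0 .
\end{align*}
Fix $0<\theta\le\min\{\varepsilon,\,1-\varepsilon,\,\delta\rho^2/(2n)\}$. Let $Y$ equal each of $\pm1$ with probability $\theta$, and equal $0$ otherwise. Let $Z$ be independent of $Y$ and uniform on the unit ball. For $\eta>0$, let $\mu$ and $\Sigma\succ0$ be the moments of $x_0+Ye+\eta Z$.

As $\eta\downarrow0$, the ellipsoid $\mathcal E_\delta$ converges to the segment $\{x_0+ye:y^2\le2\theta n/\delta\}$. Thus $\max_{\mathcal E_\delta}L\to L(x_0)$. Since $\Prob(Y=0)\ge\varepsilon-\theta\ge0$, for every $\beta$ we have
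\begin{align*}
&\beta+\tfrac1\varepsilon\E[(L-\beta)^+]\\
&\qquad\ge\tfrac\theta\varepsilon\,\E[L\mid Y=1]+\big(1-\tfrac\theta\varepsilon\big)\E[L\mid Y=0].
\end{align*}
The right side does not depend on $\beta$ and tends to $L(x_0)+\theta\Delta/\varepsilon$. This proves \eqref{eq:gap} for small $\eta$.

For the last assertion, choose $e$ with $\nabla l_1^\top e=0$ and $\nabla l_2^\top e>0$. Along the line through the given point in direction $e$, the loss is constant just before the point and increases just after it. An interior point of the constant part is a local maximum that is not global.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:generic}]
For almost all parameters, all $a_i$ and $w_i$ are nonzero and the hyperplanes $w_i^\top x+b_i=0$ are distinct. Since $n\ge2$, we may also assume that no $w_i$ is a multiple of a sum $\sum_{j\in J}a_jw_j$ with $i\notin J$.

If all $a_i<0$, then $L$ is concave. If some $a_i>0$, choose a point that lies on the $i$th hyperplane and on no other. Near it, $L$ is the maximum of two affine functions with gradients $d$ and $d+a_iw_i$, where $d$ is one of the sums above. The second gradient is not a multiple of the first, so Proposition~\ref{prop:gap} applies.
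\end{IEEEproof}

\end{document}
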